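# LONG GAPS AND THE LIMITS OF NONPARAMETRIC ESTIMATION OF A PERIODIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hall, Reimann and Rice showed that, under renewal sampling, the period of a function can be estimated as if its shape were known, and its shape as if the period were known. They required the spacing $V$ to have all moments finite. We determine how far this can be relaxed when $V$ has a density, the errors are Normal, the function has two bounded derivatives and a nonzero first harmonic, and the period is known to within a factor less than two. Efficient estimation of the period is possible if and only if the longest of the $n$ spacings is $o_p(n^{1/2})$ times the sum of the others. The bound $P(V>x)=O(x^{-2/3})$ ensures this, and no weaker tail bound does. For a critical family of tails we find the exact limit of the best probability of counting the cycles correctly. If $P(V>x)=O\{(\log x)^{-\gamma}\}$ and the spacing and error laws are known, the function can be estimated in $L^2$ at the usual rate $n^{-2/5}$ when $\gamma>4$, and up to translation when $\gamma>2/3$. Examples show that neither exponent can be reduced.

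**KEY WORDS AND PHRASES.** aliasing, frequency estimation, heavy tails, minimax lower bound, renewal sampling, semiparametric efficiency.

**SHORT TITLE.** Long gaps and periodic functions

## 1. INTRODUCTION

The record of a variable star is often broken by long gaps. A gap lengthens the baseline and so sharpens the estimate of period, but only if the number of cycles that passed unobserved can be recovered. Otherwise the likelihood has many peaks of nearly equal height, and Fisher information is a poor guide to accuracy.

Hall, Reimann and Rice (2000) reached two conclusions about a periodic function observed with noise at irregular times. To first order, ignorance of its shape costs nothing in estimating the period, and ignorance of the period costs nothing in estimating the shape. In their renewal model, $(M_{X,1})$, the spacings have an integrable characteristic function and finite moments of every order. They explain why lattice spacings must be excluded, but leave open whether long spacings are a real obstacle.

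We show that they are, and find where each conclusion fails. For the period we give a necessary and sufficient condition on the spacing distribution. When it holds, a single estimator, which does not use that distribution, is efficient. When it fails, every estimator is liable to miscount the cycles, even if the curve is completely known. A finite moment of order $2/3$ is enough, and no lower moment is.

The curve withstands much longer gaps. With the spacing and error laws known, the critical moments are those of $\log V$. Their order is $4$ if the curve must be located relative to the time origin, and $2/3$ if only its shape matters. Below these thresholds we find the worst-case rates up to logarithmic factors. They are polynomially slower than the rate for a known period.

The closest later work known to us is that of Lévy-Leduc, Moulines and Roueff (2008). For a cumulated periodogram estimator under renewal sampling, they prove consistency when $EV<\infty$, and an inefficient Normal limit when $EV^4<\infty$. We know of no earlier necessary condition on the tail of $V$. Rice and Rosenblatt (1988) stressed the importance of finding the correct peak. Refining a frequency over successively longer baselines is familiar from pulsar timing (Freire and Ridolfi, 2018) and from Kitaev's (1995) phase estimation, and taking medians over blocks goes back to Nemirovsky and Yudin (1983). Our curve estimators use the predictive mixture argument of Yang and Barron (1999). Bigot and Gendre (2013) use the loss modulo translation, and our condition on the first harmonic, for samples of randomly shifted curves.

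## 2. MODELS AND METHODOLOGY

We work with the frequency $f$, the reciprocal of the period $\theta$, and observe

$$Y_j=s(fX_j)+\epsilon_j,\qquad X_j=V_1+\dots+V_j,\qquad 1\le j\le n. \tag{2.1}$$

Put $X_0=0$ and $e(x)=\exp(2\pi ix)$. Let $\langle x\rangle$ be the distance from $x$ to the nearest integer, $\|\cdot\|$ the norm of $L^2[0,1]$, and $c_k=\int_0^1s(x)e(-kx)\,dx$. The following are assumed throughout.

* The $V_j$ are independent copies of a variable $V>0$ that has a density. The $\epsilon_j$ are independent $N(0,\sigma^2)$ variables, independent of the $V_j$, with $\sigma>0$.
* The frequency lies in $F=[f_1,f_2]$, where $0<f_1<f_2<2f_1$.
* The curve lies in the class $\mathcal S$ of real functions of period one, with Lipschitz derivative, such that $|s|\le B$, $|s''|\le B$ and $|c_1|\ge b$. Here $0<b\le B/120$.

The class $\mathcal S$ is compact in the uniform norm and invariant under translation and reflection. Its members satisfy $|s'|\le B$ and $\sum|kc_k|\le C$. The letters $C$ and $c$ denote positive constants not depending on $n$.

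Let $A_n^2=\sum(X_j-\bar X)^2$. Given the times, $A_n^2\|s'\|^2/\sigma^2$ is to first order the information about $f$ when $s$ is known up to translation. We call $\hat f$ *efficient* if, for every $(s,f)\in\mathcal S\times F$,

$$A_n(\hat f-f)\to N(0,\sigma^2/\|s'\|^2) \tag{2.2}$$

in distribution. If $\mu=EV<\infty$ then $A_n^2\sim\mu^2n^3/12$, and (2.2) is the limit (2.5)–(2.6) of Hall, Reimann and Rice, expressed in terms of frequency. We say that $\hat f$ *counts the cycles* on the event $X_n|\hat f-f|<\frac12$.

Our estimator has three steps. First, put

$$Z(\nu)=n^{-1}\sum_jY_je(-\nu X_j),\qquad F_n=\{\nu\in F:|Z(\nu)|\ge\tfrac12\max_F|Z|\}.$$

Second, for a block $I=\{r+1,\dots,r+t\}$, measure the drift of phase by

$$D_I(\nu)=\max_{m\le t}|S_m-(m/t)S_t|,\qquad S_m=\sum_{j=r+1}^{r+m}Y_je(-\nu X_j).$$

At each level $k$, for $0\le k\le\log_2n$, take $2^k$ consecutive disjoint blocks of length $t_k=\lfloor n/2^k\rfloor$. Let $\tilde f$ minimise over $F_n$ the criterion

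$$H(\nu)=\max_k\ \operatorname*{median}_{I\text{ at level }k}\ t_k^{-1/2}D_I(\nu).$$

Third, put $\hat c_k=n^{-1}\sum_jY_je(-k\tilde fX_j)$ and $\hat s(x)=\sum_{|k|\le\log n}\hat c_ke(kx)$, and take one scoring step:

$$\hat f=\tilde f+\frac{\sum_j(X_j-\bar X)\,\hat s'(\tilde fX_j)\{Y_j-\hat s(\tilde fX_j)\}}{A_n^2\|\hat s'\|^2}. \tag{2.3}$$

Write $V_{(1)}>\dots>V_{(n)}$ for the ordered spacings. Let $\Pi_n(s)$ be the supremum over all estimators of the probability of counting the cycles, averaged uniformly over $f\in F$. These estimators may depend on $s$, $\sigma$ and the law of $V$.

**Theorem 1.** *The following are equivalent.*

(i) $V_{(1)}/\{n^{1/2}(X_n-V_{(1)})\}\to0$ *in probability.*

(ii) *The estimator (2.3) is efficient.*

(iii) *Some estimator is efficient.*

(iv) $\Pi_n(s)\to1$ *for some* $s\in\mathcal S$.

We shall see that $A_n$ is always of the same order in probability as $n^{1/2}X_n$. A miscount therefore exceeds the nominal standard error by a factor of order at least $n^{1/2}$. Either the information bound is attained exactly, or it is missed by this factor with a probability that does not tend to zero.

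## 3. EXAMPLES

### 3.1. Polynomial bounds on the tail

Call $V$ *smooth* if it has an infinitely differentiable density and an integrable characteristic function. Such a $V$ meets every requirement of $(M_{X,1})$ except possibly the one on moments. Below, $W$ has an infinitely differentiable density supported in $[1,2]$, and is independent of all other variables.

**Corollary.** *If $P(V>x)=O(x^{-2/3})$, then (2.3) is efficient. For every function $h(x)\to\infty$ there is a smooth $V$, with $P(V>x)\le h(x)x^{-2/3}$ for large $x$, for which no estimator is efficient.*

*Proof.* If $EV<\infty$ then $V_{(1)}=o_p(n)$, and (i) holds. If $EV=\infty$ then $(X_n-V_{(1)})/n\to\infty$, because $X_n-V_{(1)}\ge\sum\min(V_j,x)-x$ for every $x$. The tail bound gives $V_{(1)}=O_p(n^{3/2})$, so (i) holds again.

For the example, put $a_0=n_0=2$ and $a_m=n_m^{3/2}a_{m-1}$. Choose the integer $n_m\ge2n_{m-1}$ so large that $h(x)\ge4a_{m-1}$ for $x>(n_m/2)^{3/2}$. Let $V=W+A$, where $A=a_m$ with probability $1/n_m$ for $m\ge1$, and $A=0$ otherwise. If $a_{m-1}+2\le x<a_m+2$, then

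$$x^{2/3}P(V>x)\le2x^{2/3}/n_m\le4a_{m-1}.$$

The middle term is at most $1$ when $x\le(n_m/2)^{3/2}$, so the tail bound holds. For $n=n_m$, with probability bounded away from zero, exactly one of the $n$ copies of $A$ exceeds $a_{m-1}$. The ratio in (i) is then at least $\frac12$. ∎

### 3.2. A critical tail

Regular tails can be far heavier. Condition (i) holds for every Pareto law, since $V_{(1)}/V_{(2)}$ is then tight. In the next family it only just fails.

**Theorem 2.** *Suppose $P(V>x)=\exp\{-\lambda(\log x)^{1/2}\}$ for large $x$, where $\lambda>0$. Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables. For every $s\in\mathcal S$,*

$$\Pi_n(s)\to\Pi=P\Big(\sum_{i=1}^k\frac{\xi_i}{i}<\frac{k\lambda^2}{4}\ \text{ for all }k\ge1\Big). \tag{3.1}$$

*The limit is attained by the minimiser over $F_n$ of $D_{\{1,\dots,n\}}(\nu)$, which does not use $s$.*

Since $\prod_k(1-e^{-k\lambda^2/4})\le\Pi\le1-e^{-\lambda^2/4}$, the limit is strictly between zero and one. The product corresponds to bridging the gaps one at a time, which requires each to be less than about $n^{1/2}$ times the next longest. The event in (3.1) asks only that $V_{(1)}/V_{(k+1)}$ be less than about $n^{k/2}$ for all $k$. Thus several long gaps, acting like a vernier, can resolve an ambiguity left at a shorter scale.

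### 3.3. Logarithmic tails and the curve

Consider the losses $d_1(\check s,s)=\|\check s-s\|$ and $d_2(\check s,s)=\inf_a\|\check s-s(\cdot+a)\|$.

**Theorem 3.** *Let $\gamma>0$ and $\kappa=\gamma/(1+\gamma)$.*

(a) *Suppose $P(V>x)=O\{(\log x)^{-\gamma}\}$. There are estimators $\check s_1$ and $\check s_2$, depending on $\sigma$ and the law of $V$, such that uniformly over $\mathcal S\times F$,*

$$d_1(\check s_1,s)=O_p\{n^{-2/5}+(n^{-\kappa}\log n)^{1/2}\},\qquad d_2(\check s_2,s)=O_p(n^{-2/5}+n^{-\kappa}\log n).$$

*If $f$ is known, the rate $n^{-2/5}$ is attainable in both losses with no condition on the tail.*

(b) *There are a smooth $V$ with $P(V>x)=O\{(\log x)^{-\gamma}\}$ and a constant $C$ such that, for $i=1,2$,*

$$\liminf_{n\to\infty}\ \inf_{\check s}\ \sup_{\mathcal S\times F}\ P\{d_i(\check s,s)\ge n^{-i\kappa/2}(\log n)^{-C}\}\ge\tfrac12 .$$

The rate $n^{-2/5}$ is therefore retained in $d_1$ when $\gamma>4$, and in $d_2$ when $\gamma>2/3$. It can be lost for every smaller $\gamma$. At the two critical values the theorem leaves a logarithmic factor undecided.

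## 4. ASYMPTOTIC PROPERTIES OF FREQUENCY ESTIMATORS

### 4.1. The lower bound

**Lemma 1.** *Fix $s$ and the times. Suppose $\delta\ge1/X_n$ and $\langle\delta X_j\rangle\le Dn^{-1/2}$ for all $j$. For every estimator and every integer $r\ge1$, the probability of counting the cycles, averaged over $F$, is at most*

$$\frac{1+r\Psi(rD)}{r+1}+\frac{r\delta}{f_2-f_1},\qquad\text{where }\Psi(x)=P\{|N(0,1)|\le Bx/(2\sigma)\}.$$

*Proof.* For $0\le l\le r$, the mean vectors under $f$ and $f+l\delta$ are at distance at most $BrD$. The two laws thus differ by at most $\Psi(rD)$ in total variation. The events $X_n|\hat f-f-l\delta|<\frac12$ are disjoint, so their probabilities, each computed under its own frequency, sum to at most $1+r\Psi(rD)$. Average over $f$. Translating $F$ by $l\delta$ changes an average by at most $l\delta/(f_2-f_1)$. ∎

Suppose (i) fails. Along a subsequence, and for some $D$, the event $X_n-V_{(1)}\le Dn^{-1/2}V_{(1)}$ has probability bounded away from zero. On it, $\delta=1/V_{(1)}$ satisfies the hypotheses of Lemma 1, and $\delta=o_p(1)$. Taking $r=1$ shows that (iv) fails.

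Next, let $0<\alpha<\frac14$. For a block $\{r+1,\dots,r+t\}$ put

$$q=\lfloor\alpha t\rfloor,\qquad T=X_{r+t}-X_r,\qquad T'=X_{r+t-q}-X_{r+q}.$$

By exchangeability $E\{(T-T')/T\}=2q/t$, so

$$P(T'<T/2)\le4\alpha. \tag{4.1}$$

For the full sample, $qT'^2/2\le A_n^2\le nX_n^2$. Hence $n^{1/2}X_n/A_n=O_p(1)$, and (iii) implies (iv) by dominated convergence. To complete Theorem 1 it remains to show that (i) implies (ii).

### 4.2. Consistency for every spacing law

Let $\chi=\chi(\omega)=Ee(\omega V)$. Since $V$ has a density, $|1-\chi(\omega)|$ is bounded away from zero on $|\omega|\ge\eta$, for each $\eta>0$. Like Lévy-Leduc *et al.* (2008), we use a martingale representation:

$$(1-\chi)\sum_{j\le m}e(\omega X_j)=\sum_{j\le m}\{e(\omega X_j)-\chi e(\omega X_{j-1})\}+\chi\{1-e(\omega X_m)\}. \tag{4.2}$$

Let $G_t(\omega)$ and $G_t^*(\omega)$ be the maxima over $m\le t$ of $|\sum_{j\le m}e(\omega X_j)|$ and $|\sum_{j\le m}\epsilon_je(\omega X_j)|$. Doob's inequality gives

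$$EG_t(\omega)\le C_\eta t^{1/2}\quad(|\omega|\ge\eta),\qquad EG_t^*(\omega)\le2\sigma t^{1/2}. \tag{4.3}$$

For a block $I$ of length $t$, compute these maxima from the spacings and errors in $I$, and put

$$U_I(\nu)=\sum_{k\ne1}|c_k|\,G_t(kf-\nu)+G_t^*(-\nu).$$

This bounds the sums of $Y_je(-\nu X_j)-c_1e\{(f-\nu)X_j\}$ over initial segments of $I$. Disjoint blocks give independent variables. As $|kf-\nu|\ge2f_1-f_2$ for $k\ne1$, we have $EU_I(\nu)\le Ct^{1/2}$ on $F$.

Cut the sample into blocks of fixed length $t$. The functions $U_I$ and $G_t$ are continuous and have integrable envelopes, so the uniform law of large numbers applies on compact sets. Letting $n\to\infty$ and then $t\to\infty$ gives, for each $\eta>0$,

$$\sup_{\nu\in F}\Big|Z(\nu)-\frac{c_1}n\sum_je\{(f-\nu)X_j\}\Big|=o_p(1),\qquad\sup_{\eta\le|\delta|\le f_2}\Big|\frac1n\sum_je(\delta X_j)\Big|=o_p(1). \tag{4.4}$$

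Therefore $P(f\in F_n)\to1$ and $\sup_{\nu\in F_n}|\nu-f|=o_p(1)$.

### 4.3. Passing from short blocks to long ones

Let $l_t(\alpha)$ and $u_t(\alpha)$ be the smallest quantiles of $X_t$ of orders $\alpha$ and $1-\alpha$.

**Lemma 2.** *Under* (i), *$u_t(\alpha)=o\{t^{1/2}l_t(\alpha)\}$ for each $\alpha$.*

*Proof.* Suppose instead that $u\ge ct^{1/2}l$ along a subsequence. From

$$\alpha/e\le E\exp(-X_t/l)\le\exp\{-\tfrac12tE\min(V/l,1)\}$$

we obtain $tE\min(V,x)\le2x\log(e/\alpha)$ for all $x\ge l$. Take $x=\alpha u/\{4\log(e/\alpha)\}$, which exceeds $l$ for large $t$. By Markov's inequality, $\sum_{j\le t}\min(V_j,x)\ge u$ has probability at most $\alpha/2$. Since $P(X_t\ge u)=\alpha$, it follows that $tP(V>x)\ge\alpha/2$.

The $t$ disjoint events $\{V_j>x,\ X_t-V_j\le l\}$ thus have total probability at least $\alpha^2/2$. On each, the ratio in (i) for sample size $t$ is bounded away from zero. This is a contradiction. ∎

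Now fix a block $I$ and put $\delta=f-\nu$. We claim that

$$|\delta|T\le\tfrac14\quad\text{implies}\quad4bq|\delta|T'\le2D_I(\nu)+9U_I(f). \tag{4.5}$$

The contrast $S_q-(S_t-S_{t-q})$ has modulus at most $2D_I(\nu)$. Write its terms as $e(\delta X_j)(c_1+\zeta_j)$, where the partial sums of the $\zeta_j$ are bounded by $U_I(f)$. The total variation of $e(\delta X_j)$ on $I$ is at most $\pi/2$. By summation by parts, the $\zeta_j$ contribute at most $3U_I(f)$ to each of the three sums.

To bound the remaining part from below, let $x^*$ be the midpoint of $X_{r+q}$ and $X_{r+t-q}$. The imaginary part of $e\{\delta(X_j-x^*)\}$ has one sign on the first $q$ indices and the opposite sign on the last $q$. Its modulus there is at least $2|\delta|T'$. This proves (4.5).

Call a block *good* if

$$l_t(\alpha)\le T\le u_t(\alpha),\qquad T'\ge T/2,\qquad U_I(f)\le Ct^{1/2}/\alpha .$$

By (4.1) and Markov's inequality, a block fails to be good with probability at most $7\alpha$. More than half the blocks are therefore good at every level, except with probability at most

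$$\sum_{k\ge0}2^{2^k}(7\alpha)^{2^{k-1}}, \tag{4.6}$$

which tends to zero with $\alpha$.

Assume that this event occurs and that $f\in F_n$. Since $D_I(f)\le2U_I(f)$, we have $H(\tilde f)\le H(f)\le2C/\alpha$. Each level then contains a good block with $D_I(\tilde f)\le2Ct^{1/2}/\alpha$. Apply (4.5) to that block, with $\delta=f-\tilde f$. For $t=t_k\ge2/\alpha$,

$$|\delta|\le\frac1{4u_t(\alpha)}\quad\text{implies}\quad|\delta|\le\frac{C_\alpha}{t^{1/2}T}\le\frac{C_\alpha}{t^{1/2}l_t(\alpha)}. \tag{4.7}$$

Now $t_{k-1}\le3t_k$, and Lemma 2 gives $u_{3t}(\alpha)\le3u_t(\alpha/3)=o\{t^{1/2}l_t(\alpha)\}$. So there is a fixed $t_*\ge2/\alpha$ such that, whenever $t_k\ge t_*$, the conclusion of (4.7) at level $k$ implies its hypothesis at level $k-1$.

By Section 4.2, with probability tending to one the hypothesis holds at a level with $t_*\le t_k\le3t_*$. Induction to level zero yields $n^{1/2}X_n|\delta|\le C_\alpha$. In view of (4.6),

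$$X_n(\tilde f-f)=O_p(n^{-1/2}). \tag{4.8}$$

### 4.4. The scoring step

Put $x_j=fX_j$, $z_j=(\tilde f-f)X_j$ and $w_j=(X_j-\bar X)/X_n$. Let $s_N$ be the Fourier sum of $s$ of degree $N=\lfloor\log n\rfloor$. Write $\tilde O(a)$ for $O_p\{a(\log n)^C\}$.

Let $\psi_1,\psi_2$ be trigonometric polynomials of degree at most $2N$, and let $v_j$ be weights, all possibly random. By (4.3) and summation by parts,

$$\sum_jv_j\{\psi_1(x_j)Y_j+\psi_2(x_j)\}=\sum_jv_j\int_0^1(\psi_1s+\psi_2)+\tilde O(n^{1/2})\,\sup(|\psi_1|+|\psi_2|)\Big(|v_n|+\sum_j|v_{j+1}-v_j|\Big). \tag{4.9}$$

With (4.8), this shows that $\hat s-s_N$ and its first three derivatives are uniformly $\tilde O(n^{-1/2})$.

Expand $Q=\sum_jw_j\hat s'(x_j+z_j)\{Y_j-\hat s(x_j+z_j)\}$ in the $z_j$. The second-order remainder is $\tilde O(1)$. By (4.9), the first-order term is

$$\Big(\sum_jw_jz_j\Big)\Big\{\int_0^1\hat s''(s_N-\hat s)-\|\hat s'\|^2\Big\}+\tilde O(1)=-(\tilde f-f)A_n^2\|\hat s'\|^2/X_n+\tilde O(1).$$

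In the term of order zero, (4.9) and $\sum w_j=0$ allow us to replace $\hat s$ by $s_N$ at a cost of $\tilde O(1)$. This leaves

$$\sum_jw_js_N'(x_j)\epsilon_j+\sum_jw_j\{s_N'(s-s_N)\}(x_j).$$

The absolute sum of the Fourier coefficients of $s_N'(s-s_N)$ tends to zero. By (4.3) and summation by parts, the second sum is $o_p(n^{1/2})$. Also $s_N'\to s'$ uniformly, and $n/\sum w_j^2=O_p(1)$. Substitution in (2.3) gives

$$A_n(\hat f-f)=\frac{\sum_jw_js'(x_j)\epsilon_j}{\|s'\|^2(\sum_jw_j^2)^{1/2}}+o_p(1).$$

Finally, (4.3) gives $\sum w_j^2s'(x_j)^2=\|s'\|^2\sum w_j^2+O_p(n^{1/2})$. Conditioning on the times proves (2.2), and with it Theorem 1. ∎

### 4.5. Proof of Theorem 2

Put $\ell=\log n$, $J_0=\lceil\ell^5\rceil$ and $J=\lceil\ell^6\rceil$. Let $\Lambda_k$ be the value of $-\log P(V>x)$ at $x=V_{(k)}$. These are exponential order statistics, so the variables $\xi_k=k(\Lambda_k-\Lambda_{k+1})$ are independent standard exponentials. Moreover $\Lambda_k=\ell-\log k+O_p(1)$ for any deterministic $k\le J$.

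With probability tending to one, $\log V_{(k)}=\Lambda_k^2/\lambda^2$ for all $k\le J$. Then $\log(V_{(J_0)}/V_{(J)})$ is of order $\ell\log\ell$, so with probability tending to one,

$$X_n\le\exp(C\ell^2),\qquad\sum_{i\ge J}V_{(i)}\le V_{(J_0)}/n. \tag{4.10}$$

Writing $R_k=\sum_{i\le k}\xi_i/i$, we also have for fixed $k$

$$\ell^{-1}\log(V_{(1)}/V_{(k+1)})=2R_k/\lambda^2+o_p(1). \tag{4.11}$$

The variable $R_k$ has a continuous law. Outside an event whose limiting probability tends to zero with $\eta$, the ratio in (4.11) is therefore at least $n^{k/2+\eta}$ or at most $n^{k/2-\eta}$, according to the sign of $R_k-k\lambda^2/4$.

*No estimator does better than $\Pi$.* Suppose $V_{(1)}/V_{(k+1)}\ge n^{k/2+\eta}$, and put $Q=\lceil n^{1/2}\ell\rceil$. By Dirichlet's pigeonhole argument there is an integer $1\le m\le Q^{k-1}$ with $\langle mV_{(i)}/V_{(1)}\rangle\le1/Q$ for $2\le i\le k$. Take $\delta=m/V_{(1)}\ge1/X_n$. By (4.10),

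$$\max_j\langle\delta X_j\rangle\le k/Q+(J+1)Q^{k-1}n^{-k/2-\eta}=o(n^{-1/2}).$$

Also $\delta=o_p(1)$. Lemma 1, with $r$ arbitrarily large, shows that this event contributes $o(1)$ to the probability of counting the cycles. Taking the union over $k\le K$, and letting $\eta\to0$ and $K\to\infty$, gives $\limsup\Pi_n(s)\le\Pi$.

*The limit is attained.* We use Freedman's (1975) inequality. A real martingale started at zero, with increments bounded by $a$ and total conditional variance at most $v$, exceeds $x$ with probability at most $\exp\{-x^2/(2v+2ax)\}$. It yields two bounds that hold with probability tending to one:

$$\sup_{\nu\in F}\max_{m\le n}\Big|\sum_{j\le m}\big[Y_je(-\nu X_j)-c_1e\{(f-\nu)X_j\}\big]\Big|\le n^{1/2}\ell^2, \tag{4.12}$$

$$\Big|n^{-1}\sum_je(\delta X_j)\Big|\le\tfrac13\quad\text{whenever }|\delta|\le f_2\text{ and }n|1-\chi(\delta)|\ge\ell^3. \tag{4.13}$$

Indeed, by (4.2), the sum in (4.12) consists of a martingale with bounded increments, a bounded term and a conditionally Normal sum. At a given $\nu$ it exceeds half the stated bound with probability at most $C\exp(-c\ell^4)$. In (4.2) itself the increments are bounded by $2$ and have conditional variance $1-|\chi|^2\le2|1-\chi|$. At a given $\delta$, the modulus in (4.13) thus exceeds $\frac14$ with probability at most $C\exp(-c\ell^3)$. By (4.10), nets of $\exp(C\ell^2)$ points in the two index sets suffice to make the bounds uniform.

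Let $f-\delta$ be the estimator named in the theorem, and suppose it miscounts, so that $|\delta|X_n\ge\frac12$. In what follows we ignore events of vanishing probability. Since $f-\delta\in F_n$, (4.4) and (4.13) give $\delta=o_p(1)$ and $n|1-\chi(\delta)|<\ell^3$. For $x=1/(4|\delta|)\le X_n$,

$$|1-\chi(\delta)|\ge P(x<V\le2x)\ge cP(V>x)/\ell .$$

So $nP(V>x)\le C\ell^4$, whence $x>V_{(J_0)}$. By (4.10), $|\delta|\sum_{i\ge J}V_{(i)}\le1/n$.

The positions of the $J$ longest gaps form a uniformly chosen subset of the indices. They cut the sample into stretches each of length at least $n/\ell^{13}$, except with probability $O(J^2/\ell^{13})=o(1)$. On each stretch $e(\delta X_j)$ is constant to within $2\pi/n$.

The minimised criterion is at most its value at $f$, which is $O_p(n^{1/2})$. By (4.12), the average of $e(\delta X_j)$ over each stretch is then within $C\ell^{15}n^{-1/2}$ of its overall average. Comparing adjacent stretches gives

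$$\langle\delta V_{(i)}\rangle\le\rho=\ell^{16}n^{-1/2},\qquad1\le i\le J. \tag{4.14}$$

Let $k$ be the number of gaps with $|\delta|V_{(i)}\ge\frac12$. Then $k<J_0$. Also $k\ge1$, since otherwise $|\delta|X_n\le J\rho+1/n$. By (4.14), $|\delta|V_{(k+1)}\le\rho$, and so

$$\ell/3\le\log(V_{(k)}/V_{(k+1)})\le3\ell\xi_k/(k\lambda^2).$$

The probability that this holds for some $k>K$ is at most $\sum_{k>K}e^{-k\lambda^2/9}$.

It remains to exclude each fixed $k\le K$ on the event $V_{(1)}/V_{(k+1)}\le n^{k/2-\eta}$. The integer $m$ nearest to $|\delta|V_{(1)}$ satisfies $1\le m\le2\rho n^{k/2-\eta}$. This is impossible if $k=1$.

For $k\ge2$, put $d=V_{(1)}/m$. Each of $V_{(2)}/d,\dots,V_{(k)}/d$ must lie within $2\rho$ of a positive integer. The density of $V$ is eventually decreasing. An interval $d[r-2\rho,r+2\rho]$ that meets $(V_{(k+1)},\infty)$ therefore has at most $16\rho$ times the probability of $d[r-\frac12,r-\frac14]$. The latter intervals are disjoint and lie above $V_{(k+1)}/3$, so the former have total probability at most $C\rho e^{-\Lambda_{k+1}}$.

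Given $V_{(1)}$ and $V_{(k+1)}$, the $k-1$ intermediate values are an independent sample from the law of $V$ restricted to the interval between them. That interval has probability $e^{-\Lambda_{k+1}}(1-e^{-R_k})$. The conditional expected number of admissible $m$ is thus at most

$$2\rho n^{k/2-\eta}\{C\rho/(1-e^{-R_k})\}^{k-1}=o_p(1).$$

Let $\eta\to0$ and then $K\to\infty$. For every $(s,f)$, the probability of counting the cycles has lower limit at least $\Pi$. Fatou's lemma completes the proof. ∎

## 5. ASYMPTOTIC PROPERTIES OF CURVE ESTIMATORS

### 5.1. The lower bounds

Put $\log a_m=m\log^2(m+1)$ for $m\ge1$. Let $V=W+a_M$, where $P(M\ge m)=(\log a_1/\log a_m)^\gamma$. Then $V$ is smooth and has the required tail, and $P(M=m)\le Cm^{-1-\gamma}$. With $\ell=\log n$, define

$$m_0=\lceil n^{1-\kappa}\ell^3\rceil,\qquad p_n=P(M\ge m_0)\asymp n^{-\kappa}\ell^{-5\gamma},\qquad L=\lceil\ell^2/p_n\rceil .$$

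Each value $m\ge m_0$ has probability at most $C/(n\ell^3)$. Write $V_j=W_j+a_{M_j}$, and call $j$ a *break* if $M_j\ge m_0$ and $M_j$ occurs only once in the sample.

With probability tending to one, every run of $L$ consecutive indices contains a break. To see this, fix a run and condition on the $M_i$ outside it. Except with probability $\exp(-cnp_n)$, at most $2np_n$ of these reach $m_0$, and their values carry total probability at most $p_n/2$. Except with further probability $\exp(-\ell^2/2)$, the run then contains a value of at least $m_0$ not seen outside it. These bounds may be summed over all runs. Finally, the expected number of pairs within distance $L$ that share a value of at least $m_0$ is $O(Lp_n/\ell^3)=o(1)$.

Give the frequency the prior

$$f=f_1+\sum_{m\ge m_0}U_m/a_m,$$

where the $U_m$ are independent and Uniform on $[0,1]$. It is supported in $F$ for large $n$. The variables

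$$\omega_m=a_m\Big(f_1+\sum_{m_0\le l\le m}U_l/a_l\Big)\bmod1$$

are independent and Uniform. Since $a_m/a_{m+1}\le n^{-4}$ for $m\ge m_0-1$, we have, modulo one,

$$fV_j=\begin{cases}f_1W_j+\omega_{M_j}+O(n^{-4}),&M_j\ge m_0,\\ f_1V_j+O(n^{-4}),&M_j<m_0.\end{cases}$$

Dropping the remainders changes the law of the data by $o(1)$ in total variation.

Now reveal all the $(W_j,M_j)$, and all the $\omega_m$ that do not belong to breaks. The sample splits into independent segments of length at most $L$. In each, the phases have the form $x_j+\phi$ with the $x_j$ known. Before the first break $\phi=0$. In the later segments the values of $\phi$ are independent and Uniform.

It suffices to find, for each loss, two curves whose laws in this experiment differ by $o(1)$ in total variation. Any estimator is then at least half their distance from one of them with probability at least $\frac12-o(1)$. Put $s_0(x)=2b\cos2\pi x$.

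For $d_1$, use $s_0$ and $s_0(\cdot+\tau)$, where $\tau=L^{-1/2}\ell^{-1}$. All segments but the first have the same law under both. The first contributes $O(L^{1/2}\tau)=o(1)$ to the total variation. The distance between the curves is of order $\tau$, as required.

For $d_2$, put $k=\lceil L^{1/2}\ell\rceil$ and use

$$s_\pm(x)=s_0(x)\pm bk^{-2}\cos2\pi kx .$$

Both belong to $\mathcal S$. A translation by at most $1/(4k)$ leaves their $k$th coefficients at least $b/(2k^2)$ apart. A larger one separates their first coefficients by at least $b/k$. Hence $d_2(s_+,s_-)\ge c/(L\ell^2)$. The first segment contributes $O(L^{1/2}k^{-2})=o(1)$ to the total variation.

For a later segment, let $g_\sigma$ be the $N(0,\sigma^2)$ density and put

$$Q(y;\phi,\psi)=\prod_jg_\sigma\{y_j-s_0(x_j+\phi)-bk^{-2}\cos2\pi(kx_j+\psi)\}.$$

The densities of the segment under $s_+$ and $s_-$ are $\int_0^1Q(y;\phi,k\phi)\,d\phi$ and $\int_0^1Q(y;\phi,k\phi+\frac12)\,d\phi$. In terms of the Fourier coefficients of $Q$ in $(\phi,\psi)$, they equal

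$$\sum_l(\pm1)^l\hat Q(y;-kl,l).$$

The function $Q$ is entire and periodic in $\phi$. We may therefore move the contour to $\operatorname{Im}\phi=\pm L^{-1/2}$, with the sign that gives decay. Since $\int|g_\sigma(y-z)|\,dy=\exp\{(\operatorname{Im}z)^2/(2\sigma^2)\}$ for complex $z$,

$$\int|\hat Q(y;-kl,l)|\,dy\le\exp\{-2\pi k|l|L^{-1/2}+2b^2\sigma^{-2}L\sinh^2(2\pi L^{-1/2})\}\le Cn^{-2\pi|l|}.$$

The terms with $l=0$ agree, so the two densities differ by $O(n^{-2\pi})$ in $L^1$. There are at most $n$ later segments, and Theorem 3(b) follows. ∎

### 5.2. The upper bounds

Put $R=1/f_1$ and $r_n^2=n^{-4/5}+n^{-\kappa}\log n$. The convolution of a density with itself is bounded below on some interval, and higher convolution powers are bounded below on arbitrarily long intervals. By retaining every $m$th observation, for a fixed $m$, we may therefore assume that the density $p$ of $V$ is bounded below on an interval $[v_0-R,v_0+R]$. The tail condition is unaffected.

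*Prediction.* The class $\mathcal S$ has a uniform $\eta$-net of logarithmic size $O(\eta^{-1/2})$ (Kolmogorov and Tikhomirov, 1961). Take $\eta=n^{-2/5}$, and let $\pi$ be the product of the uniform laws on this net and on $F$. Given the times, let $P$ be the true law of the responses. For any set $\mathcal A$ of parameters, convexity of Kullback–Leibler divergence gives

$$\mathrm{KL}\Big(P,\int P_\vartheta\,d\pi(\vartheta)\Big)\le-\log\pi(\mathcal A)+\sup_{\vartheta\in\mathcal A}\mathrm{KL}(P,P_\vartheta). \tag{5.1}$$

Let $\mathcal A$ consist of the net point nearest to $s$, paired with those $\nu\in F$ for which $\langle(\nu-f)V_j\rangle\le n^{-2}$ for all $j$. The supremum in (5.1) is then $O(n^{1/5})$.

To bound $\pi(\mathcal A)$, put $x=\exp(n^{1-\kappa})$ and let $K$ be the number of spacings exceeding $x$. The tail condition gives $EK\le Cn^{1-\kappa}$. Classify $\delta\in[0,n^{-2}/x]$ by the cells of length $n^{-2}$ containing $\delta V_j\bmod1$, for these $K$ spacings. Some class has measure at least $n^{-2-2K}/x$. Any difference $\delta$ of two of its members satisfies $\langle\delta V_j\rangle\le n^{-2}$ for every $j$.

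The set of these differences is symmetric, so for large $n$ at least half of its measure keeps $f+\delta$ in $F$. Thus $-\log\pi(\mathcal A)\le C\{n^{1/5}+n^{1-\kappa}+(K+1)\log n\}$, and the expectation of (5.1) is at most $Cnr_n^2$.

Let $g_j(v)$ be the posterior mean, given the first $j-1$ observations, of the regression function at time $X_{j-1}+v_0+v$. The true value there is $s(\phi_j+fv)$, where $\phi_j=f(X_{j-1}+v_0)$.

If two laws have second moments at most $B^2+\sigma^2$, the squared difference of their means is at most $4(B^2+\sigma^2)$ times their divergence. This follows from the Cauchy–Schwarz inequality, since divergence dominates squared Hellinger distance. Apply the chain rule to (5.1), and use the fact that $V_j$ is independent of the past and has density bounded below near $v_0$. We obtain

$$\sum_{j\le n}E\int_{-R}^R\{g_j(v)-s(\phi_j+fv)\}^2\,dv\le Cnr_n^2. \tag{5.2}$$

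*From prediction to phase.* For $s,\tilde s\in\mathcal S$ and $f,\nu\in F$, let $\Delta$ be the distance between $s(f\cdot)$ and $\tilde s(\nu\cdot)$ in $L^2[-R,R]$. The second function has period $1/\nu$, so

$$4\Delta^2\ge\int_{-1/f}^0\{s(fv+f/\nu)-s(fv)\}^2\,dv\ge f^{-1}b^2|e(f/\nu)-1|^2\ge c(\nu-f)^2.$$

The last step uses $f_2<2f_1$. Replacing $\tilde s(\nu\cdot)$ by $\tilde s(f\cdot)$ now gives $\|\tilde s-s\|\le C\Delta$ as well.

Choose $(s_j,\nu_j)\in\mathcal S\times F$ so that $s_j(\nu_j\cdot)$ is nearest to $g_j$ in $L^2[-R,R]$. This pair depends only on the first $j-1$ observations. By (5.2), uniformly over $\mathcal S\times F$,

$$\sum_{j\le n}E\Delta_j^2\le Cnr_n^2,\qquad\Delta_j=|\nu_j-f|+\|s_j-s(\phi_j+\cdot)\|. \tag{5.3}$$

*The loss $d_1$.* For each $j$, compute this pair from the reversed data $Y_{j-1},\dots,Y_1$, placed at times $X_j-X_{j-1},\dots,X_j-X_1$. Denote it by $(s_j^*,\nu_j^*)$. The reversed curve is $s(fX_j-\cdot)$, so $s_j^*$ estimates $s\{f(X_1-v_0)-\cdot\}$. Let $\Delta_j^*$ be the corresponding error, as in (5.3). Put

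$$\check s_1(x)=n^{-1}\sum_js_j^*\{\nu_j^*(X_1-v_0)-x\}.$$

Then $\|\check s_1-s\|\le(1+B|X_1-v_0|)\,n^{-1}\sum_j\Delta_j^*$.

The $\Delta_j^*$ depend on $X_1$ only through $fX_1\bmod1$. If that variable were Uniform, the reversed curve would be a uniform translate of $s(-\cdot)$, independent of the reversed spacings and errors. Then (5.3) would hold for the $\Delta_j^*$.

To transfer this bound, truncate $p$ to a bounded function of bounded support. For each $\eta>0$ this gives a constant $C_\eta$ such that $P(fX_1\bmod1\in A)\le\eta+C_\eta\operatorname{Leb}(A)$ for all Borel $A$ and all $f\in F$. Hence $n^{-1}\sum\Delta_j^*=O_p(r_n)$ under the actual law, uniformly. So $d_1(\check s_1,s)=O_p(r_n)$.

*The loss $d_2$.* Let $s^\circ$ be the translate of $s$ whose first Fourier coefficient is positive. Let $2\pi\beta_j$ be the argument of the first coefficient of $s_j$. Since $|c_1|\ge b$, we may write

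$$s(\phi_j+\cdot)=s^\circ(\beta_j+\tau_j+\cdot),\qquad|\tau_j|\le C\Delta_j .$$

Put $u_j=\nu_j(V_j-v_0)$. Let $\check s_2$ be the trigonometric polynomial with coefficients

$$\check c_k=\frac1n\sum_j\frac{\nu_j(1-|u_j|)_+}{p(V_j)}\,Y_j\,e\{-k(\beta_j+u_j)\},\qquad|k|\le n^{1/5}.$$

Given the past, the $j$th summand has bounded variance. Its conditional mean is the $k$th Fourier coefficient of

$$h_j(y)=\sum_{u\equiv y-\beta_j\ (\mathrm{mod}\,1)}(1-|u|)_+\ s^\circ\{y+\tau_j+(f/\nu_j-1)u\}.$$

The weights $(1-|u|)_+$ in this sum add to one and give $u$ mean zero. The frequency error therefore cancels to first order:

$$h_j=s^\circ+\tau_j\,(s^\circ)'+O(\Delta_j^2).$$

Averaging turns the remaining first-order term into a translation. With $\bar\tau=n^{-1}\sum\tau_j$,

$$n^{-1}\sum_jh_j=s^\circ(\cdot+\bar\tau)+O\Big(n^{-1}\sum_j\Delta_j^2\Big)$$

uniformly. The martingale errors in the $\check c_k$ have total variance $O(n^{-4/5})$, and truncating the Fourier series of $s^\circ(\cdot+\bar\tau)$ costs $O(n^{-2/5})$. By (5.3),

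$$Ed_2(\check s_2,s)\le C(n^{-2/5}+r_n^2).$$

Finally, if $f$ is known, replace the uniform prior on $F$ by the point mass at $f$. The argument then holds with $r_n^2=n^{-4/5}$ and uses no tail condition. This completes the proof of Theorem 3. ∎
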